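# Revising Inferable Signaling Schemes: Tight Bounds for Every Number of Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who infers a signaling scheme from past rounds follows a recommendation only while its track record supports it. We ask what the sender gains from the right to revise the scheme $r$ times in $T$ rounds. For almost every persuasion problem, we give a policy for which both the cumulative loss against the known-commitment value and the expected number of disobeyed recommendations are $O(T^{2/(2^{r+1}+1)})$. Whenever the known-commitment optimum is randomized, we prove a matching lower bound on the larger of the two, with constants independent of $r$ and $T$. Keeping both bounded therefore takes $\log_2\log T+O(1)$ revisions. In the flower game of Probine, Karabag, and Topcu, and in prosecutor–judge games, the lower bound holds for the loss alone. In contrast, a leader in the $n$-action Stackelberg flower game attains bounded loss with $n$ revisions. Complete proofs are in the appendix.

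## I. Introduction

In Bayesian persuasion, a sender who observes a state steers a receiver's action by committing to a signaling scheme [7]. Probine, Karabag, and Topcu [12] study the *inference* setting, in which the receiver never sees the scheme. Instead, the receiver records the states that accompanied each signal and best-responds to this record.

The sender in [12] uses a single scheme in all rounds, whereas much of the work on learning opponents lets the strategy change in every round. Many senders fall in between. An agency that issues safety alerts, for example, cannot rewrite its protocol daily, but it can do so a few times. We ask how much each revision is worth.

We first bound the sender's cumulative loss with $r$ revisions by $O(T^{\alpha_r})$, where
$$\alpha_r=\frac{2}{2^{r+1}+1},\qquad (\alpha_0,\alpha_1,\alpha_2,\alpha_3,\dots)=\left(\tfrac23,\tfrac25,\tfrac29,\tfrac2{17},\dots\right).$$
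The sender starts with a slightly generous scheme, which builds a surplus of favorable evidence. The first revision begins to spend this surplus, and later revisions correct the rate of spending.

We then show that this rate is exact, even if the sender chooses when to revise by watching the history. The case $r=0$ determines the order of the optimal loss for the cumulative objective proposed in [12]. We also show that the persuasiveness constraint used there is costly. Any number of persuasive revisions leaves a rate of at least $\sqrt T$, while one unconstrained revision gives $T^{2/5}$.

We finally revisit the comparison with Stackelberg games. For fixed commitments, [12] separates the two versions of the flower game by a factor polynomial in the dimension. With revisions, they differ by a power of $T$ in each fixed dimension.

### A. Related work

*1) Inferring a fixed commitment.* Proposition 1 of [12] bounds the round-$k$ loss of a scheme with margin $\delta$ by $O(1/(\delta\sqrt k))$. Summing this bound and paying $O(\delta)$ per round for the margin gives $O(T^{3/4})$. Sood and Best [14] prove that the optimal value against a sampling receiver converges to the known-commitment value. For Stackelberg games, Muthukumar and Sahai [11] move the commitment into the interior of a best-response region, as our first phase does, and Karabag et al. [8] bound the cumulative loss of a fixed strategy. These works do not consider revisions.

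*2) Changing strategies against learners.* Lin and Chen [10] bound the sender's value in terms of the receiver's regret. Braverman et al. [1] build up an action's cumulative advantage and then spend it, in order to exploit a learning buyer. Chen and Lin [3] show that a sender can sometimes beat the known-commitment value against an empirical best responder. We use building and spending to reproduce the known-commitment outcome, and we determine how accurately $r$ revisions can do so.

*3) Re-solving and limited adaptivity.* Our spending phases adapt re-solving from revenue management [13]. Jasin and Kumar [6] obtain loss $O(T^{2^{-M}})$ from $M$ adaptively timed solves of a nondegenerate linear program, and $O(\log\log T)$ solves suffice for bounded loss [2], [9]. There, the inventory is given at the start. Our sender must create it while the receiver is still making mistakes, which changes the exponents. Our lower bound compares the revision times with a fixed grid, a device used for batched bandits in [4].

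## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm. Positive constants $c,C$ may change between lines. They may depend on the game and the signal set, but never on $r$ or $T$.

Suppose $Z_0=0$, and the steps of $Z_t$ lie in $[-1,1]$ and have conditional means at least $\delta\in(0,1]$. The Azuma–Hoeffding inequality gives $\mathbb P[Z_t\le1]\le e^{-\delta^2t/8}$ for $t\ge2/\delta$, so
$$\sum\nolimits_{t\ge0}\mathbb P[Z_t\le 1]\le 11/\delta^2.\tag{1}$$

**Bayesian persuasion.** A game has a finite state set $\Omega$ with $|\Omega|\ge2$, a full-support prior $\mu$, a finite action set $A$, and utilities $u_S,u_R:\Omega\times A\to[0,1]$. Let $d_{ab}=u_R(:,a)-u_R(:,b)$. A *scheme* with signal set $S$ is a distribution $X$ on $\Omega\times S$ whose state marginal is $\mu$. The known-commitment value $V$ is the value of the following linear program over schemes with $S=A$ [7]:
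$$\max_X\ \sum\nolimits_{\omega,a}X(\omega,a)u_S(\omega,a)\quad\text{s.t.}\quad\langle X(:,a),d_{ab}\rangle\ge0\ \ \text{for all }a\ne b.\tag{2}$$

For a solution $X^*$, let $P\subseteq\Omega\times A$ be its support and $A^*$ the set of actions it uses. Let $B$ be the set of pairs $(a,b)$, with $a\in A^*$ and $b\neq a$, whose constraint binds. Define the linear map $\Psi:\mathbb R^P\to\mathbb R^\Omega\times\mathbb R^B$ by
$$\Psi(X)=\Big(\sum\nolimits_aX(:,a),\ \big(\langle X(:,a),d_{ab}\rangle\big)_{(a,b)\in B}\Big).$$

**Definition 1.** A game is *regular* if (2) has a unique solution and $\Psi$ is a bijection.

In a regular game, $|P|=|\Omega|+|B|$. Hence $B\neq\emptyset$ exactly when $X^*$ randomizes in some state.

Every solvable linear program has a strictly complementary primal–dual solution [5]. For a regular game, this gives $\ell\in\mathbb R^\Omega$ and $\lambda,\kappa\ge0$ with
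$$\langle\ell,\mu\rangle=V,\qquad \ell(\omega)-u_S(\omega,a)=\sum\nolimits_{b\ne a}\lambda_{ab}d_{ab}(\omega)+\kappa(\omega,a),\tag{3}$$
where $\lambda>0$ on $B$ and $\kappa>0$ off $P$.

**Two families of games.** For $n\ge3$ and $\tau=\frac1{2(n-1)}$, the *flower game* [12] has a uniform prior on $[n]$ and actions $a_i$ and $a_{(ij)}$ for $j\ne i$. The receiver's utility vectors for these actions are $e_i$ and $e_i+\tau\mathbf 1-e_j$, which we halve and shift into $[0,1]$. The sender's utility vectors are $e_i$ and $\mathbf 0$. Action $a_i$ is a best response to $y$ if and only if $y(i)\ge y(j)\ge\tau$ for all $j\ne i$ [12, Lemma 1], and $V=1/2$.

A *judge game* has $A=\{0,1\}$ and $u_S(\omega,a)=a$. Its vector $d=d_{10}$ satisfies $\langle\mu,d\rangle<0$, and $d(\omega^+)>0$ for some state $\omega^+$.

**Fact 1.** *Lebesgue-almost every $(u_S,u_R,\mu)$ is regular. The flower game is regular, with $B=\{(a_i,a_{(ij)}):j\ne i\}$.*

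**Stackelberg games.** In the *Stackelberg flower game* [12], a leader chooses a distribution over $[n]$. The leader's realized action takes the place of the state in both utilities, and there are no signals. The known-commitment value is again $1/2$.

## III. Setting and Problem Statement

Fix a finite signal set $S$ and a known horizon $T$. Before round $k$, the sender picks a scheme $X_k$ using the history and private randomness. The pair $(\omega_k,s_k)$ is then drawn from $X_k$. An *$r$-revision policy* has $X_k\ne X_{k-1}$ for at most $r$ values of $k$ on every history.

The receiver is that of [12]. Their record for each signal starts with one sample state. In round $k$, they take a best response $a_k$ to the empirical distribution of the record for $s_k$, and then add $\omega_k$ to that record. Our bounds hold for all values of the initial samples and any fixed tie-breaking rule.

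The cumulative gap of a policy is
$$\mathsf{GAP}=TV-\mathbb E\sum\nolimits_{k=1}^Tu_S(\omega_k,a_k).$$
For a fixed scheme $\pi$, this is $TV-\sum_kIR_k(\pi)$ in the notation of [12]. A *labeling* $\varphi:S\to A$ specifies the action that each signal recommends. We write $\mathsf{DIS}$ for the expected number of rounds with $a_k\ne\varphi(s_k)$.

**Problem 1.** How small can an $r$-revision policy make $\mathsf{GAP}$ and $\mathsf{DIS}$?

**Problem 2.** How many revisions keep them bounded as $T$ grows?

We study both problems through the *slack*
$$Z_t^{s,d}=\sum\nolimits_{k\le t}d(\omega_k)\,1\{s_k=s\}.$$
The initial sample shifts this sum by at most one. Thus, on seeing $s$ in round $t+1$, the receiver strictly prefers $a$ to $b$ if $Z_t^{s,d_{ab}}>1$, and strictly prefers $b$ to $a$ if $Z_t^{s,d_{ab}}<-1$.

## IV. Bounding value-loss under revisions

**Theorem 1.** *In a regular game, for all $r\ge0$ and $T\ge1$, some $r$-revision policy with $S=A^*$ and the identity labeling satisfies*
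$$\max\{\mathsf{GAP},\mathsf{DIS}\}\le C\,T^{\alpha_r}.$$
*Under this policy, the expected number of rounds with state $\omega$ and action $a$ is within $CT^{\alpha_r}$ of $TX^*(\omega,a)$. If $B=\emptyset$, the fixed scheme $X^*$ attains these bounds with $C$ in place of $CT^{\alpha_r}$.*

In particular, the receiver also obtains their known-commitment utility, up to an error of the same order.

For $\theta\in\mathbb R^B$, let $X^\theta=\Psi^{-1}(\mu,\theta)$. Under $X^\theta$, the vector $Z_t=(Z_t^{a,d_{ab}})_{(a,b)\in B}$ has drift $\theta$. By continuity, we can fix $\gamma\in(0,1/3]$ such that two properties hold whenever $\|\theta\|\le3\gamma$. First, $X^\theta$ is nonnegative, so it is a scheme. Second, $\langle X^\theta(:,a),d_{ab}\rangle\ge\gamma$ for all $a\in A^*$ and $b\ne a$ with $(a,b)\notin B$.

For $T\ge2$, set
$$m_1=\lceil T^{1-\alpha_r/2}/4\rceil,\qquad t_1=T-m_1,\qquad\delta=2\gamma m_1/t_1.$$
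The policy is as follows.

1. **Build.** Use $X^{\delta\mathbf 1}$ through round $t_1$. If $r=0$, or if the test $\|Z_{t_1}-2\gamma m_1\mathbf 1\|\le\gamma m_1/2$ fails, keep this scheme to the end.
2. **Spend.** Otherwise, make the $j$th revision after round $t_j$, when $m_j=T-t_j$ rounds remain. The new scheme is $X^{-\rho_j}$, where $\rho_j=Z_{t_j}/m_j$.
3. **Correct.** In phase $j$, track the error $U_t=Z_t-(T-t)\rho_j$. For $j<r$, let $t_{j+1}$ be the first $t\ge t_j$ with
$$\|U_t\|+3>\epsilon_j(T-t),\qquad\epsilon_j=\gamma2^{j-r-1}.$$
Phase $r$ runs to the end. Phases may be empty.

*Proof sketch:* Building causes $O(\delta^{-2})$ disobeyed rounds and leaves a slack of order $\delta T$. Each spending scheme aims to exhaust the slack at round $T$. A scheme adopted with $m$ rounds left misses by about $\sqrt m$, so the next revision can wait until about $\sqrt m$ rounds remain. The last scheme misses by $O((\delta T)^{2^{-r}})$. Equating $\delta^{-2}$ with $(\delta T)^{2^{-r}}$ gives $T^{\alpha_r}$. The geometric tolerances $\epsilon_j$ keep the constant independent of $r$. $\square$

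## V. Revision lower bounds

### A. Matching lower bounds

**Theorem 2.** *Fix a regular game with $B\ne\emptyset$, a finite signal set, and a labeling. For all $r$ and $T$, every $r$-revision policy satisfies*
$$\max\{\mathsf{GAP},\mathsf{DIS}\}\ge c\,T^{\alpha_r}-C.$$

The next result places no requirement on obedience, so signals may change meaning over time.

**Theorem 3.** *Fix a finite signal set. Every $r$-revision policy satisfies $\mathsf{GAP}\ge c\,T^{\alpha_r}-C$ in each of the following cases:*

*(a) the flower game, for all $r$;*

*(b) every judge game, for all $r$;*

*(c) almost every game with $B\neq\emptyset$, for $r=0$.*

Since $\frac23 2^{-r}\le\alpha_r\le2^{-r}$, Theorems 1–3 answer Problem 2.

**Corollary 1.** *Fix a regular game with $B\ne\emptyset$ and a finite signal set whose labels cover $A^*$. For every large enough constant $C'$, the least number of revisions that achieves $\max\{\mathsf{GAP},\mathsf{DIS}\}\le C'$ is $\log_2\log T+O(1)$. In the flower game and in regular judge games, the same holds for $\mathsf{GAP}$ alone.*

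#### Proof roadmap

The sender faces two obstacles. No scheme can aim the slack more accurately than the square root of the remaining time. Moreover, the first scheme either causes many early mistakes or creates a slack too large to remove quickly. Lemma 1 turns these obstacles into the rate, and Lemmas 2 and 3 establish them.

Fix the initial samples. A *play* is a sequence $w\in(\Omega\times S)^T$, and it determines the receiver's actions. For a function $L\ge0$ on plays, let $L^{(x)}(w)$ be the minimum of $L$ over plays that agree with $w$ outside the last $x$ rounds.

**Lemma 1.** *Suppose an integer $K\ge1$ and a number $\eta\in(0,1]$ satisfy the following for every scheme $X$.*

*(C1) Let $x\ge1$ and $1\le m\le T$ be integers. If $w$ consists of any fixed prefix followed by $m$ independent draws from $X$, then*
$$\mathbb P[L^{(x)}(w)\le x]\le K\big(x/\sqrt m+1/x\big).$$

*(C2) Let $R,x$ be integers with $K\le R\le x$ and $x\sqrt R\le\eta T$. If $w$ consists of $T$ independent draws from $X$, then $\mathbb P[L^{(x)}(w)\le R]\le1/2$.*

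*Then every $r$-revision policy has $\mathbb EL\ge cT^{\alpha_r}-C$, where $c$ and $C$ depend only on $K$ and $\eta$.*

For a labeling $\varphi$, let $\mathcal F_\varphi$ consist of the following functions on $\Omega\times S$:

- the *slack features* $d_{\varphi(s')b}(\omega)1\{s=s'\}$, for $(\varphi(s'),b)\in B$;
- the *waste features* $1\{(\omega,s)=(\omega',s')\}$, for $(\omega',\varphi(s'))\notin P$.

We write $f(w)=\sum_kf(\omega_k,s_k)$. Let $X^\varphi$ be the scheme obtained from $X$ by merging signals with the same label.

**Lemma 2.** *In a regular game with $B\ne\emptyset$, there is $v>0$ such that, for all $\varphi$ and $X$,*
$$\|X^\varphi-X^*\|\le C\max_{f\in\mathcal F_\varphi}|\mathbb E_Xf|\qquad\text{and}\qquad\max_{f\in\mathcal F_\varphi}\operatorname{Var}_Xf\ge v.$$

**Lemma 3.** *Let $(D_k,I_k)$ be i.i.d. with $|D_k|\le1$, $\operatorname{Var}D_k\ge v>0$, $I_k\in\{0,1\}$, and $\mathbb EI_k\ge q>0$. Let $Z_k=D_1+\dots+D_k$.*

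*(i) For all $z\in\mathbb R$ and $x,m\ge1$, $\mathbb P[|z+Z_m|\le x]\le C_vx/\sqrt m$.*

*(ii) For each $\epsilon>0$, there are positive $\eta_0,H,R_0$, depending only on $(v,q,\epsilon)$, with the following property. If $R\ge R_0$ and $\mathbb ED_k\le\eta_0/\sqrt R$, then with probability at least $1-\epsilon$, more than $2R$ indices $k\le HR$ satisfy $I_k=1$ and $Z_{k-1}<-1$.*

### B. The cost of remaining persuasive

The design methods of [12] search over *persuasive* schemes, which satisfy $\langle X(:,s),d_{\varphi(s)b}\rangle\ge0$ for all $s$ and $b$. Our spending schemes violate this constraint, and the receiver obeys them only because of the accumulated record. The violation is necessary.

**Proposition 1.** *In the setting of Theorem 2, a policy that uses only persuasive schemes has $\max\{\mathsf{GAP},\mathsf{DIS}\}\ge c\sqrt T-C$, however often it revises.*

### C. Comparing revisions against Stackelberg

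We define revisions and the gap for a leader as in Section III. The follower keeps a single record, consisting of the leader's actions.

**Proposition 2.** *In the Stackelberg flower game, some $n$-revision policy has $\mathsf{GAP}\le C$.*

With the same $n$ revisions, the sender's optimal gap in the flower game is $\Theta(T^{2/(2^{n+1}+1)})$. The variance bound in Lemma 2 explains the difference. A leader can turn off randomness by playing a pure strategy, whereas a sender must assign some signal to every state that nature draws.

## VI. Examples

### A. The prosecutor

In the example of [7], the defendant is guilty with probability $0.3$, and the judge convicts at beliefs of at least $1/2$. This is a regular judge game. The scheme $X^\theta$ recommends conviction for all guilty defendants and for a mass $0.3-\theta$ of innocent ones.

A prosecutor who never revises loses $\Theta(T^{2/3})$ convictions at best. With one revision, the prosecutor uses a margin of order $T^{-1/5}$, and then recommends too many convictions in the last $\Theta(T^{4/5})$ cases. The loss falls to $\Theta(T^{2/5})$.

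### B. Limits of the theorems

Theorem 1 fails without regularity. Take $A=\{0,1\}$, $u_S(\omega,a)=a$, and $d\ne\mathbf 0$ with $\langle\mu,d\rangle=0$, so that $V=1$. Label every signal with action $1$. By (6) in the appendix, action $0$ occurs at least $-\sum_kd(\omega_k)-2|S|$ times. By the central limit theorem, every policy therefore has $\mathsf{GAP}\ge c\sqrt T-C$.

Theorem 2 fails for $\mathsf{GAP}$ alone in some regular games, because of exploitation of the kind in [1]. Let $\Omega=\{0,1\}$ and $\mu(1)=1/10$. Suppose the receiver's action changes at beliefs $1/4$ and $1/2$, and the three actions give the sender $0$, $2/5$, and $1$. Then $V=1/5$.

In the first half of the horizon, let a signal $s$ carry all of state $1$, with a posterior slightly above $1/2$. In the second half, give this role to a fresh signal, and send $s$ only in state $0$, with total probability $1/5$. The record for $s$ supports at least the middle action in nearly all of these rounds. One revision thus earns about $T/25$ more than $TV$.

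## VII. Conclusion

We determined how accurately a sender with $r$ revisions can reproduce known-commitment persuasion for a receiver who infers the scheme. In regular games with a randomized optimum, the rate is $T^{2/(2^{r+1}+1)}$, and bounded error takes $\log_2\log T+O(1)$ revisions. We have not tracked how the constants depend on the game or the number of signals. We also leave open exactly which games admit the lower bound for the gap alone when $r\ge1$.

## References

[1] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. In *ACM Conference on Economics and Computation*, 2018.

[2] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

[3] Y. Chen and T. Lin. Persuading a behavioral agent: Approximately best responding and learning. arXiv:2302.03719, 2023.

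[4] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems*, 2019.

[5] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[6] S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37(2), 2012.

[7] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

[8] M. O. Karabag, S. Smith, N. Mehr, D. Fridovich-Keil, and U. Topcu. When should a leader act suboptimally? The role of inferability in repeated Stackelberg games. arXiv:2310.00468, 2023.

[9] G. Li, Z. Wang, and J. Zhang. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465, 2024.

[10] T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.

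[11] V. Muthukumar and A. Sahai. Robust commitments and partial reputation. arXiv:1905.11555, 2019.

[12] C. Probine, M. O. Karabag, and U. Topcu. Designing inferable signaling schemes for Bayesian persuasion. arXiv:2510.01434, 2025.

[13] M. I. Reiman and Q. Wang. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research*, 33(2), 2008.

[14] A. Sood and J. Best. Frequentist persuasion. arXiv:2510.25066, 2025.

## Appendix: Expanded proofs

### Proof of Fact 1

For fixed $(u_R,\mu)$, the feasible set of (2) is a polytope, so almost every $u_S$ has a unique maximizer. Uniqueness makes $\Psi$ injective, since we could otherwise move $X^*$ in both directions along a kernel vector.

For almost every $u_R$, all square minors of each matrix $(d_{ab}(\omega))_{b\ne a,\,\omega}$ are nonzero. For $a\in A^*$, consider the submatrix with rows $\{b:(a,b)\in B\}$ and columns $\{\omega:(\omega,a)\in P\}$. It annihilates the nonzero vector $X^*(:,a)$, so it has fewer rows than columns, and hence full row rank. Thus the second component of $\Psi$ is onto.

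The first component maps the kernel of the second onto a subspace that contains $\mu$. Given $u_R$, there are finitely many possible such subspaces, and almost every $\mu$ lies in no proper one. Hence $\Psi$ is onto.

In the flower game, $d_{a_ia_{(ij)}}=(e_j-\tau\mathbf 1)/2$, so
$$\tfrac12-u_S(\omega,a_i)=2\sum\nolimits_{j\ne i}d_{a_ia_{(ij)}}(\omega).$$
A feasible $X$ therefore has value $1/2$ exactly when it uses only the actions $a_i$ and these constraints bind. Binding forces $X(:,a_i)$ to be a multiple of $y_i=\tau\mathbf 1+(\frac12-\tau)e_i$. The $y_i$ are linearly independent, so the solution $X^*(:,a_i)=y_i/n$ is unique and $\Psi$ is injective. No other constraint binds at $y_i$, so $|P|=n^2=|\Omega|+|B|$. $\blacksquare$

### Proof of Theorem 1

Write $\alpha=\alpha_r$ and assume $T\ge2$. Let $N(\omega,a)$ be the expected number of rounds with state $\omega$ and recommendation $a$. Then $N\in\mathbb R^P$ and $\Psi(N)=(T\mu,\mathbb EZ_T)$, so $\|N-TX^*\|\le C\|\mathbb EZ_T\|$. It therefore suffices to bound $\|\mathbb EZ_T\|$ and $\mathsf{DIS}$ by $CT^\alpha$.

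Round $t+1$ is disobeyed only if $Z_t^{a,d_{ab}}\le1$ for some $a\in A^*$ and $b\ne a$. While the policy uses schemes $X^\theta$ with $\|\theta\|\le3\gamma$, pairs outside $B$ contribute at most $C$ such rounds in expectation, by (1). This proves the case $B=\emptyset$. It remains to treat the pairs in $B$.

*Building.* We have $m_1\le\min\{T/2,\,T^{1-\alpha/2}\}$. Hence $\delta\le2\gamma$ and
$$\tfrac\gamma2T^{-\alpha/2}\le\delta\le4\gamma T^{-\alpha/2}.$$
By (1), the building scheme contributes at most $C/\delta^2\le CT^\alpha$ to $\mathsf{DIS}$. If $r=0$, then $\|\mathbb EZ_T\|=\delta T\le CT^{2/3}$, and we are done.

Let $r\ge1$. By Hoeffding's inequality, the test fails with probability at most
$$2|B|e^{-\gamma^2m_1^2/(8T)}\le2|B|e^{-\gamma^2T^{1/3}/128}.$$
Failure thus contributes at most $C$ to both quantities. From now on we condition on success, so that $\rho_1\in[\frac32\gamma,\frac52\gamma]^B$.

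*The policy is well defined.* Suppose $j<r$ and $\rho_j\in[\gamma,3\gamma]^B$. Then $U$ has steps of norm at most $2$. For $t_j<t\le t_{j+1}$, the stopping rule did not fire at time $t-1$, so
$$\|U_t\|\le\epsilon_j(T-t+1)-1<\epsilon_j(T-t).$$
It follows that $t<T$ and $\|Z_t/(T-t)-\rho_j\|<\epsilon_j$. Since $\sum_{j<r}\epsilon_j<\gamma/2$, induction gives $m_j\ge1$ for all $j$, and
$$Z_t/(T-t)\in[\gamma,3\gamma]^B\qquad\text{for }t_1\le t\le t_r.\tag{4}$$
By (4), at most $1/\gamma$ of these times have a coordinate of $Z_t$ that is at most $1$.

*The last phase is short.* Within a phase, each coordinate of $U$ is a martingale that starts at zero and has step variance at most $1$. Thus the conditional mean of $\|U_{t_{j+1}}\|$, given the history through $t_j$, is at most $\sqrt{|B|m_j}$. The stopping rule gives $m_{j+1}<(\|U_{t_{j+1}}\|+3)/\epsilon_j$. With $\Lambda=2(\sqrt{|B|}+3)/\gamma$, Jensen's inequality yields
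$$\mathbb Em_{j+1}\le\Lambda2^{r-j}\sqrt{\mathbb Em_j}.$$
The numbers $\psi_j=\mathbb Em_j/(\Lambda^24^{r-j+2})$ then satisfy $\psi_{j+1}\le\sqrt{\psi_j}$ and $\psi_1\le m_1$. Since $(1-\alpha/2)2^{-r}=\alpha$,
$$\mathbb E\sqrt{m_r}\le4\Lambda\sqrt{\psi_r}\le4\Lambda m_1^{2^{-r}}\le4\Lambda T^\alpha.\tag{5}$$

*The last phase is accurate.* In phase $r$, every coordinate of $Z_t$ is at least $\gamma(T-t)-\|U_t\|$. So at most $(1+\max_t\|U_t\|)/\gamma$ times $t<T$ have a coordinate that is at most $1$. Doob's inequality and (5) give
$$\mathbb E\max\nolimits_t\|U_t\|\le2\sqrt{|B|}\,\mathbb E\sqrt{m_r}\le CT^\alpha.$$
Finally, $Z_T=U_T$ has mean zero. $\blacksquare$

### Proof of Lemma 1

Condition on the sender's private randomness. Set $t_0=0$. Let $t_j$ be the last round before the $j$th revision, or $T$ if there is no such revision. Each $t_j$ is a stopping time, because $X_{k+1}$ is determined by the end of round $k$. Put $m_j=T-t_j$, so that $m_{r+1}=0$.

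Let $w$ be the actual play. For $0\le j\le r$, let $w^j$ follow $w$ through round $t_{j+1}$ and then continue with fresh draws from $X_{t_j+1}$. Given the history through $t_j$, the last $m_j$ rounds of $w^j$ are independent draws from this one scheme.

Let $\Lambda=16K$ and $R=\lfloor(\eta T)^{\alpha_r}/(4\Lambda^2)\rfloor$, so that $R\ge\eta T^{\alpha_r}/(4\Lambda^2)-1$. We may assume $R\ge\Lambda$, since the claim is otherwise trivial for suitable $C$. Define
$$x_0=R,\qquad x_{i+1}=(\Lambda2^ix_i)^2.$$
Induction gives $x_i\ge2^iR$ and $4^{i+1}\Lambda^2x_i=(4\Lambda^2R)^{2^i}$. Since $1/\alpha_r=2^r+\frac12$, we obtain $x_r\sqrt R\le\eta T$.

Let $J$ be the least $j\ge0$ with $m_{j+1}\le x_{r-j}$. It exists because $m_{r+1}=0$. If $L(w)\le R$ and $J=j$, then $L^{(x_{r-j})}(w^j)\le R$.

For $j=0$, (C2) bounds the probability of this event by $1/2$. For $j\ge1$, put $i=r-j$. The event $J=j$ also implies $m_j>x_{i+1}$, which is decided at time $t_j$. Conditioning on the history through $t_j$ and applying (C1),
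$$\mathbb P[L(w)\le R,\ J=j]\le K\Big(\frac{x_i}{\sqrt{x_{i+1}}}+\frac1{x_i}\Big)\le\frac{2^{-i}}8.$$
Summing over $j$ gives $\mathbb P[L(w)\le R]\le3/4$, so $\mathbb EL\ge R/4$. $\blacksquare$

### Proof of Lemma 2

Let $\delta=\max_f|\mathbb E_Xf|$. The entries of $X^\varphi$ off $P$ are at most $|S|\delta$, and $|\langle X^\varphi(:,a),d_{ab}\rangle|\le|S|\delta$ on $B$. So $\Psi$ maps the restriction of $X^\varphi$ to $P$ to within $C\delta$ of $\Psi(X^*)$. Inverting $\Psi$ proves the first claim.

For the second claim, by compactness it suffices to rule out that every feature is $X$-almost surely constant. A waste feature cannot be constantly $1$, since $\mu$ is not a point mass. If a slack feature were a nonzero constant, then $d_{ab}$ would equal that constant on all of $\Omega$. This contradicts $\langle X^*(:,a),d_{ab}\rangle=0$.

All features would therefore vanish almost surely. The first claim would give $X^\varphi=X^*$, and $d_{ab}$ would vanish on the support of $X^*(:,a)$ for every $(a,b)\in B$. As $B\ne\emptyset$, the map $\Psi$ would not be onto. $\blacksquare$

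### Proof of Lemma 3

Part (i) follows from the Berry–Esseen theorem.

For (ii), let $U_k=Z_k-k\mathbb ED_1$, whose steps are bounded by $2$. Choose $\beta\ge5$ with $20/(q\beta^2)\le\epsilon/3$. Take $R\ge1$, and set $h=\beta\sqrt R$ and $m=\lceil H'R\rceil$, where $H'$ is fixed below.

Let $\sigma$ be the first time that $U\le-h$, and let $\sigma'$ be the exit time of $U$ from $(-h,\sqrt m)$. The variable $U_{\sigma'}$ has mean zero and lies in $[-h-2,\sqrt m+2]$. Optional stopping therefore gives
$$\mathbb P[U_{\sigma'}\ge\sqrt m]\le\frac{h+2}{\sqrt m},\qquad v\,\mathbb E\sigma'\le\mathbb EU_{\sigma'}^2\le(h+2)(\sqrt m+2).$$
By Markov's inequality, $\mathbb P[\sigma>m]\le(\beta+2)(1+3/v)/\sqrt{H'}$. We choose $H'$ so that this is at most $\epsilon/3$.

Consider the $u=\lceil4R/q\rceil\le5R/q$ steps after $\sigma$. By Kolmogorov's inequality, $U$ exceeds $-h/2$ during these steps with probability at most $4u/h^2\le\epsilon/3$. By Chebyshev's inequality, the probability that at most $2R$ of them have $I_k=1$ is at most $1/R$. We choose $R_0$ so that this is at most $\epsilon/3$.

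Take $H=H'+1+5/q$ and $\eta_0=\beta/(4H)$. Outside the three exceptional events, $\sigma+u\le HR$, and $Z_k\le-h/2+h/4<-1$ for $\sigma\le k\le\sigma+u$. $\blacksquare$

### Proof of Theorem 2

Let $G=\sum_k(\ell(\omega_k)-u_S(\omega_k,a_k))$, so that $\mathbb EG=\mathsf{GAP}$. Let $M_s$ be the number of disobeyed rounds with signal $s$, and let $M=\sum_sM_s$. We apply Lemma 1 to
$$L=\max\big\{M,\ \max\nolimits_{f\in\mathcal F_\varphi}|f(w)|\big\}.$$

*Bounding $L$.* Just before the last obeyed use of $s$, each slack $Z^{s,d_{\varphi(s)b}}$ is at least $-1$. All later uses of $s$ are disobeyed. Hence
$$Z_T^{s,d_{\varphi(s)b}}\ge-2-M_s,\tag{6}$$
which also holds if $s$ is never obeyed. By (3),
$$G+M\ge\sum\nolimits_{s,b}\lambda_{\varphi(s)b}Z_T^{s,d_{\varphi(s)b}}+\sum\nolimits_k\kappa(\omega_k,\varphi(s_k)).$$
Every feature appears on the right with a positive coefficient. The $\kappa$ terms are nonnegative, and (6) bounds each slack below. It follows that $L\le C_1G+C_2(M+1)$ for positive constants $C_1,C_2$, and so
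$$\mathbb EL\le C\max\{\mathsf{GAP},\mathsf{DIS}\}+C.\tag{7}$$

*Condition (C1).* Changing $x$ rounds changes $f(w)$ by at most $2x$. Thus $L^{(x)}(w)\le x$ implies $|f(w)|\le3x$ for every feature. Apply Lemma 3(i) to a feature of variance at least $v$, which Lemma 2 provides.

*Condition (C2).* We bound the probability by any prescribed $\epsilon>0$. Fix $(a,b)\in B$. As $\Psi$ is onto, some state $\omega^\circ$ has $X^*(\omega^\circ,a)>0$ and $d_{ab}(\omega^\circ)\ne0$. Set
$$q=X^*(\omega^\circ,a)/(2|S|),\qquad v'=q\,d_{ab}(\omega^\circ)^2/2.$$
Take $\eta_0,H,R_0$ from Lemma 3(ii) for $(v',q,\epsilon)$, and put $\delta=\eta_0/\sqrt R$. Choosing $K\ge R_0$ large makes $\delta$ as small as we need. Choose
$$\eta\le\min\{\eta_0/6,\ \epsilon\eta_0^2/4,\ 1/(H+1)\},$$
and note that $R\le x\le\eta T$.

*Case 1: some feature has $|\mathbb E_Xf|>\delta$.* If $L^{(x)}(w)\le R$, then $|f(w)|\le3x\le\delta T/2$. By Chebyshev's inequality, this has probability at most $4/(\delta^2T)\le4\eta/\eta_0^2\le\epsilon$.

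*Case 2: all features have $|\mathbb E_Xf|\le\delta$.* By Lemma 2, some $s$ with $\varphi(s)=a$ has $X(\omega^\circ,s)\ge q$. The steps of $Z^{s,d_{ab}}$ have mean at most $\delta$ and variance at least $2v'-\delta^2\ge v'$.

Apply Lemma 3(ii), with $I_k$ indicating the pair $(\omega^\circ,s)$. With probability at least $1-\epsilon$, more than $2R$ rounds $k\le HR$ carry this pair while the receiver strictly prefers $b$ to $a$. Since $HR\le T-x$, these rounds survive any change to the last $x$ rounds. Hence $L^{(x)}(w)>R$.

Lemma 1 and (7) complete the proof. $\blacksquare$

### Proof of Theorem 3(a)

Let $G$ be $T/2$ minus the total reward, so that $\mathbb EG=\mathsf{GAP}$. Call round $k$ *missed* if its reward is zero although $\omega_k$ is a most frequent state in the current record for $s_k$. Let $M$ count the missed rounds. For $\varphi:S\to\{a_1,\dots,a_n\}$, define
$$L_\varphi=\max\big\{M,\ \max\nolimits_{f\in\mathcal F_\varphi}|f(w)|\big\},\qquad L=\min\nolimits_\varphi L_\varphi.$$
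These labelings have no waste features.

*We claim that $L\le2G+2$.* Suppose $s$ is used $N$ times and earns reward $Q$. Let $G_s=N/2-Q$, so that $G=\sum_sG_s$. If $Q=0$, label $s$ arbitrarily. Its number of missed rounds and its absolute slacks are then at most $N=2G_s$.

Otherwise, let the last rewarded use of $s$ be the $h$th, with state $i$, and label $s$ by $a_i$. Just before this use, the record holds $h$ samples, with counts $c_i\ge c_j\ge\tau h$ for $j\ne i$. The largest count starts at $1$ and increases exactly in rewarded and missed rounds. So $c_i=Q+F$, where $F$ is the number of earlier missed uses of $s$. Since $\sum_{j\ne i}(c_j-\tau h)=h/2-c_i$,
$$G_s=\frac{N-h}2+F+\sum\nolimits_{j\ne i}(c_j-\tau h).$$
All terms are nonnegative. Signal $s$ has at most $F+N-h\le2G_s$ missed rounds. Its final slack for $j$ has absolute value at most $(c_j-\tau h)+(N-h)+2\le2G_s+2$. The claim follows.

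*Condition (C1)* follows as in Theorem 2, with a union bound over the $n^{|S|}$ labelings.

*Condition (C2).* Fix $\varphi$, and repeat the argument of Theorem 2 with $\epsilon=n^{-|S|}/4$, $(a,b)=(a_1,a_{(12)})$, and $\omega^\circ=1$. Case 1 is unchanged. Case 2 gives, with probability at least $1-\epsilon$, more than $2R$ rounds $k\le T-x$ with pair $(1,s)$ and zero reward. We show that more than $R$ of these are missed.

Let $p\ge q$ be the probability of $s$. In Case 2, $|X(j,s)-\tau p|\le2\delta$ for all $j\ne1$. As $\tau\le1/4$, we get $X(1,s)-X(j,s)\ge q/8$ for large $K$. By (1), the expected number of times at which state $1$ is not most frequent for $s$ is at most $C$. By Markov's inequality, this number exceeds $R$ with probability at most $\epsilon$ when $K$ is large.

Thus $\mathbb P[L_\varphi^{(x)}(w)\le R]\le2\epsilon$. A union bound over $\varphi$ gives (C2), and Lemma 1 applies. $\blacksquare$

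### Proof of Theorem 3(b)

Since $\langle\mu,d\rangle<0$, the constraint for action $0$ in (2) is redundant. Duality gives $\lambda\ge0$ such that $\ell=\max\{0,1+\lambda d\}$ satisfies $\langle\ell,\mu\rangle=V$. As $V<1$, we have $\lambda>0$.

Write $Z^s=Z^{s,d}$ and $G_s=\sum_{k:s_k=s}(\ell(\omega_k)-a_k)$. Let $M_s$ count the rounds with pair $(\omega^+,s)$ and action $0$, and set
$$L=\max\Big\{\sum\nolimits_sM_s,\ \max\nolimits_sZ_T^s\Big\}.$$

*Bounding $L$.* Let $t$ be the last round in which $s$ induces action $1$, or $t=0$ if there is none. Then $Z_t^s\ge-2$. Using $\ell-1\ge\lambda d$ up to round $t$,
$$G_s\ge\lambda Z_t^s+\#\{k\le t:s_k=s,\ a_k=0\}+\sum\nolimits_{k>t,\ s_k=s}\ell(\omega_k).$$
Since $\ell\ge\max\{0,\lambda d\}$ and $\ell(\omega^+)\ge1$, we obtain $G_s\ge\lambda Z_T^s$ and $G_s\ge M_s-2\lambda$. Hence
$$\mathbb EL\le(1+1/\lambda)(\mathsf{GAP}+2\lambda|S|).$$

Every scheme has a signal $s$ with $X(\omega^+,s)\ge q:=\mu(\omega^+)/|S|$. A step of $Z^s$ equals $d(\omega^+)$ with probability at least $q$, and is nonpositive with probability at least $\mu(\{d<0\})$. Its variance is therefore bounded below uniformly over schemes.

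*Condition (C1).* Let $u=\lceil2x/q\rceil$. If $m<x+u$, the bound is trivial for large $K$. Otherwise, consider the $u$ rounds that precede the last $x$. By Chebyshev's inequality, more than $x$ of them carry $(\omega^+,s)$, except with probability at most $2/x$.

If this happens and $L^{(x)}(w)\le x$, the receiver takes action $1$ in one of these rounds. Consequently $-1-u-x\le Z_T^s\le3x$. By Lemma 3(i), this has probability at most $Cx/\sqrt m$.

*Condition (C2).* Choose the constants as in Theorem 2, with $\epsilon=1/2$ and the present $q$ and variance bound. If the drift of $Z^s$ exceeds $\delta$, then $L^{(x)}(w)\le R$ requires $Z_T^s\le3x\le\delta T/2$, which has probability at most $1/2$. Otherwise, with probability at least $1/2$, Lemma 3(ii) gives more than $2R$ rounds $k\le T-x$ that $M_s$ counts. Lemma 1 applies. $\blacksquare$

### Proof of Theorem 3(c)

Let $Y_a$ be the polytope of beliefs at which $a$ is a best response. Almost every game is regular and has two further properties for all $a\ne b$. First, $d_{ab}$ has no zero entry. Second, the sender is not indifferent between $a$ and $b$ at any vertex of $Y_a\cap Y_b$. The second property is generic because these finitely many vertices depend only on $u_R$.

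By (3), $g_a(y)=\langle\ell-u_S(:,a),y\rangle$ is nonnegative on $Y_a$. If $g_a$ and $g_b$ both vanished at a point of $Y_a\cap Y_b$, they would both vanish at a vertex. So at each belief $y$, at most one best response has $g_a(y)=0$.

Suppose the claim fails. Then along a sequence $T\to\infty$, there are fixed schemes and initial samples with $\mathsf{GAP}\le o(T^{2/3})$. Pass to a subsequence on which each posterior $y_s$ converges to some $y_s^\infty$, choosing $y_s$ arbitrarily for unused signals. Let $\varphi(s)$ minimize $g_a(y_s^\infty)$ among the best responses to $y_s^\infty$.

Let $N(s,a)$ be the expected number of rounds with signal $s$ and action $a$, and let $D_s=\sum_{a\ne\varphi(s)}N(s,a)$. Then
$$\mathsf{GAP}=\sum\nolimits_{s,a}N(s,a)\,g_a(y_s).$$
The states at successive uses of $s$ are i.i.d. from $y_s$, and are independent of when $s$ is used. For large $T$, we bound three kinds of terms.

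- If $a$ is not a best response to $y_s^\infty$, then $N(s,a)\le C$ by (1).
- If $a\ne\varphi(s)$ is a best response to $y_s^\infty$, then $g_a(y_s)\ge\Delta$ for a constant $\Delta>0$.
- If $a=\varphi(s)$ and $g_a(y_s)<0$, then $g_a(y_s)=-o(1)$ and $y_s\notin Y_a$. So some $d_{ab}$ has a negative mean under $y_s$. This mean is $-o(1)$ and $d_{ab}$ has no zero entry, so its variance is bounded below. By the Berry–Esseen theorem, every use of $s$ after the first $C$ is disobeyed with probability at least $1/4$. Hence $N(s,a)\le4D_s+C$.

Together, these bounds give $\mathsf{GAP}\ge\frac\Delta2\mathsf{DIS}-C$. Both quantities are then at most $o(T^{2/3})$, which contradicts Theorem 2. $\blacksquare$

### Proof of Proposition 1

Let $L$ be as in Theorem 2. Write $(f(w))_{f\in\mathcal F_\varphi}=W+\Gamma$, where $\Gamma_f=\sum_k\mathbb E_{X_k}f$ and $W$ is the terminal value of a martingale. Persuasiveness gives $\Gamma\ge0$. Hence
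$$\mathbb E\|\Gamma\|_1=\sum\nolimits_f\mathbb Ef(w)\le C\,\mathbb EL,\qquad\text{and so}\qquad\mathbb E\|W\|_2\le C\,\mathbb EL.$$
Lemma 2 gives $\mathbb E\|W\|_2^2\ge vT$, and Azuma's inequality gives $\mathbb E\|W\|_2^4\le CT^2$. By Hölder's inequality,
$$\mathbb E\|W\|_2\ge\frac{(\mathbb E\|W\|_2^2)^{3/2}}{(\mathbb E\|W\|_2^4)^{1/2}}\ge c\sqrt T.$$
The result follows from (7). $\blacksquare$

### Proof of Proposition 2

We may assume that $T$ is large. For $\lfloor3T/4\rfloor$ rounds, the leader plays action $1$ with probability $2/5$ and each other action with probability $6\tau/5$. Since $\tau<6\tau/5\le3/10$, action $a_1$ is the unique best response to this strategy. By (1), the follower takes another action at most $C$ times in expectation.

Except with probability at most $Ce^{-cT}$, the record's counts then satisfy $0.29T\le c_1\le0.31T$ and $c_j\le\tau T$ for $j\ne1$. For $j=2,\dots,n$ in turn, the leader plays the pure action $j$ until $c_j=\lfloor\tau T\rfloor+1$. The leader then plays action $1$ to the end. This uses $n$ revisions.

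In the final phase, the record holds at most $T$ samples. Every action $j\ne1$ thus has frequency above $\tau$, and action $1$ is strictly the most frequent. The follower therefore takes $a_1$.

The leader plays actions other than $1$ at most $(n-1)(\tau T+1)=T/2+n-1$ times. In expectation, all but $C$ of the remaining rounds earn reward $1$. Hence $\mathsf{GAP}\le C$. $\blacksquare$
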